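\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\sg}{\sigma_{\mathrm g}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}
\title{Over-the-Air Federated Learning via Online Weighted Aggregation:
Near-Optimal Convergence on Every Gain Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a small factor, how fast non-convex federated
learning can converge over a wireless uplink when $K$ devices have unequal
batch sizes and their mean channel gains change arbitrarily over time. The
starting point is the convergence theorem of Azimi-Abarghouyi and Tassiulas
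for weighted aggregation, whose bound contains a non-vanishing estimation
error. We give a scheme with water-filling weights that needs only a one-round
prediction of the mean gains. After $T$ rounds its squared gradient norm is
$O(1/(N_T+1))$, where $N_T$ is given by a min-cut formula in the gains and
batch sizes. We then prove a converse for each trajectory separately. For
large models and bounded fading severity, no protocol improves on the better
of this scheme and single-device training by more than a factor
$O(\log K/\log\log K)$. The converse allows arbitrary coding, feedback,
unlimited bandwidth, and advance knowledge of all channel coefficients.
\end{abstract}

\section{Introduction}
In federated learning (FL), devices train a common model while keeping their
data \cite{mcmahan}. On a wireless uplink they can transmit together and let
the channel add their signals. The difficulty is that devices differ. Some
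compute faster than others, and link qualities change as devices move or
become blocked. A fast device may have a poor link now and a good one later.
The server must decide how much weight to give each device in each round,
without knowing the future.

\subsection{Prior Work}
Azimi-Abarghouyi and Tassiulas \cite{wafel} proposed to optimize the
aggregation weights $\alpha_{k,t}$ in place of inverting the channels. In
their scheme, \texttt{WAFeL}, device $k$ takes $\tau$ steps with batch size
$B_k$ and learning rate $\eta$. Let $L$ be the smoothness constant, $\Delta$
the initial gap, and $\sg^2$ the per-sample gradient variance. Their main
result \cite[Theorem 2]{wafel} states that, if
$L\eta\tau+L^2\eta^2\tau(\tau-1)/2\le1$, then
\begin{equation}\label{old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w_{\mathrm G,t})\|^2
\le\frac{2\Delta}{\eta\tau T}+\frac1T\sum_{t=0}^{T-1}
\Bigl[\frac{L^2\eta^2(\tau-1)\sg^2}{2}\sum_k\frac{\alpha_{k,t}}{B_k}
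+L\eta\sg^2\sum_k\frac{\alpha_{k,t}^2}{B_k}
+\frac{L\,\mathrm{MSE}_t}{\eta\tau}\Bigr].
\end{equation}
Here $\mathrm{MSE}_t$ is the aggregation error, computed by treating the
normalized local models as independent. It scales with the empirical
variance of the model entries. Since $L\eta\tau\le1$, the right side is at
least $L^2T^{-1}\sum_t\mathrm{MSE}_t$ for every allowed $\eta$.

Other schemes avoid such a floor. Time-varying scaling of updates is used in
\cite{cotaf}, and the non-coherent schemes \cite{ncair,reed} reach
$O(1/\sqrt T)$ on non-convex losses. Unequal links and mobile devices are
studied in \cite{abrar,xiang}. Several of these works allow statistically
heterogeneous data, which \eqref{old} and this paper do not. We borrow update
scaling from \cite{cotaf}, phase-only correction from \cite{gbma}, power
control by clipping from \cite{clip}, and the use of mean gains from
\cite{abrar}.

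Converses over Gaussian channels are known for estimation \cite{lee} and for
convex optimization \cite{jha1,jha2}, without fading. For non-convex losses,
the closest result is Shadowheart SGD \cite{shadow}. It chooses weights from
unequal computation and communication times, and it is optimal for fixed
times among centralized methods with unbiased compressors. Tyurin
\cite{tyurin1} allows local computation in a lower bound for zero-respecting
methods with random sparsifiers, and in \cite{tyurin2} treats arbitrary
computation speeds with free communication. The comparison of minibatch and
single-device training goes back to \cite{woodworth}; see also
\cite{fradin}. We know of no earlier work that matches upper and lower bounds
on each trajectory of a fading multiple-access channel.

\subsection{Key Contributions}
\textit{Convergence Without a Floor:} We replace \eqref{old} by the bound
$248\beta L\Delta/(N_T+1)$, where $\beta$ measures fading severity (Theorems
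\ref{thm:conv} and \ref{thm:upper}). If every device can deliver unit
normalized energy in any $n_0$ consecutive rounds, this is
\[
O\Bigl(\beta\Bigl[\frac{n_0L\Delta}{T}
+\sqrt{\frac{L\Delta\sg^2}{\tau T\sum_kB_k}}\Bigr]\Bigr).
\]
There is no floor or drift term, and the leading term does not involve the
signal-to-noise ratio. Independence of the local models is not assumed.

\textit{Online Weight Selection:} The weights solve one scalar equation per
round. They use neither the horizon nor the later gains.

\textit{Converse for Every Trajectory:} The same $N_T$ limits all protocols,
including those that know every channel coefficient in advance (Theorem
\ref{thm:lower}). The proof builds on the randomly rotated chains of
\cite{carmon} and the rarely informative oracle of \cite{arjevani}. It uses a
chain in which each step requires learning a hidden direction to within a
constant angle, which costs received energy.

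\textit{Scope:} We modify the scheme of \cite{wafel}. Devices send gradient
averages, at amplitudes set by the server from predicted mean gains. This
prediction is an assumption that \cite{wafel} does not make. Our numerical
constants are larger than those in \eqref{old} and are not optimized.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$,
$x_+=\max\{x,0\}$, and $\mathrm{clip}(\bv)=\bv/\max\{1,\|\bv\|\}$. An
interval is a set of consecutive rounds.

\section{System Model}
\subsection{Setup}
There are $K$ devices and a server, each with one antenna. In round
$t\in\{0,\dots,T-1\}$ the server receives
\begin{equation}\label{mac}
\mathbf y_t=\sum_{k=1}^Kh_{k,t}\mathbf x_{k,t}+\mathbf z_t\in\mathbb C^s,
\qquad\|\mathbf x_{k,t}\|^2\le sP,
\end{equation}
where $s$ is the model size and the
$\mathbf z_t\sim\mathcal{CN}(\mathbf0,\sigma_{\mathrm z}^2\mathbf I)$ are
independent. Put $\SNR=P/\sigma_{\mathrm z}^2$. As in \cite{wafel}, coarse
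phase correction places $h_{k,t}$ in the first quadrant, and each round ends
with an error-free broadcast. Each device also reports one positive integer
per round without error, in place of the two real numbers used in
\cite{wafel}. Channels, receiver noise and data samples are mutually
independent.

The \emph{gain trajectory} is an arbitrary deterministic array of numbers
$g_{k,t}\ge0$, where $g_{k,t}$ predicts $\sqrt{\SNR}\,|h_{k,t}|$. The server
learns $g_{k,t}$ only at the end of round $t-1$. The array describes path
loss, shadowing and availability, with $g_{k,t}=0$ for an outage.

\subsection{Learning Model}
The goal is a point with small gradient for a loss
$F:\mathbb R^s\to\mathbb R$, starting from $\w_0=\mathbf0$. Before the uplink
of each round, device $k$ performs $\tau$ local steps. In each it chooses a
point and obtains $B_k$ sample gradients there. Let $B=\sum_kB_k$ and
$B_{\max}=\max_kB_k$. The constants $L,\Delta,\sg>0$ and $\beta\ge1$ of
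Section IV are known.

\section{Framed Weighted Aggregation}
An \emph{epoch} with parameter $N$ starts from $\w_0$ and consists of $N$
consecutive intervals, called \emph{frames}. The global model $\w$ is fixed
during a frame and is updated at its end. Put $\varepsilon=L\Delta/N$. For a
frame starting in round $t_0$, define
\begin{equation}\label{Q}
Q_{k,t}=\min\Bigl\{1,\ \frac{(t-t_0)\tau B_kL\Delta}{N\sg^2}\Bigr\}.
\end{equation}
This measures how well device $k$ knows $\nabla F(\w)$ when round $t$ begins.
Weights $\alpha_{k,t}\ge0$ are \emph{feasible} if, for all $k$ and $t$,
\begin{equation}\label{feas}
\sum_{t'=t_0}^t\alpha_{k,t'}\le Q_{k,t},\qquad
\alpha_{k,t}\le Q_{k,t}g_{k,t}(g_{k,t}+b_t),\qquad
\text{where } b_t=\Bigl(\sum_j\alpha_{j,t}\Bigr)^{1/2}.
\end{equation}
The first constraint reflects computation and the second communication.
Weights and frame boundaries may depend on the trajectory, but not on the
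samples, fading or noise.

\subsection{Transmission Scheme}
All samples in the frame are taken at $\w$. For $t>t_0$, let $\G_{k,t}$ be the
average of those obtained by device $k$ in rounds $t_0,\dots,t-1$. In round
$t-1$ the device reports
$J_{k,t}=\lfloor\|\G_{k,t}\|^2/\varepsilon\rfloor+1$. The server computes
\begin{equation}\label{nu}
\Lambda_t^2=\varepsilon\sum_k\alpha_{k,t}Q_{k,t}J_{k,t},\qquad
\nu_t=\sqrt{8\beta}\,\Lambda_t,
\end{equation}
and broadcasts the factors $\alpha_{k,t}/(g_{k,t}\nu_t)$. In round $t$,
device $k$ sends
\begin{equation}\label{tx}
\mathbf x_{k,t}=\sqrt{sP}\;\mathrm{clip}
\Bigl(\frac{\alpha_{k,t}\G_{k,t}}{g_{k,t}\nu_t}\Bigr).
\end{equation}
A device with $\alpha_{k,t}=0$ is silent. In round $t_0$ all weights vanish,
and we set $\Lambda_{t_0}=\nu_{t_0}=0$.

\subsection{Aggregation Scheme}
A frame may be closed once its total weight
$W=\sum_{k,t}\alpha_{k,t}=\sum_tb_t^2$ is at least $3/4$. The server then sets
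\begin{equation}\label{update}
\mathbf D=\frac1{W\sigma_{\mathrm z}\sqrt s}\sum_t\nu_t
(\mathrm{Re}\,\mathbf y_t+\mathrm{Im}\,\mathbf y_t),\qquad
\w\leftarrow\w-\eta\mathbf D,\qquad\eta=\frac1{30\beta L},
\end{equation}
where the sums run over the frame. Neither \eqref{tx} nor \eqref{update} uses
the realized gain $|h_{k,t}|$.

\section{Convergence Analysis}
The first two assumptions are those of \cite{wafel}, with the second stated
per sample.

\textbf{Assumption 1 (Smoothness):} $\nabla F$ is $L$-Lipschitz, and
$F(\w_0)-\inf F\le\Delta$.

\textbf{Assumption 2 (Sample Gradients):} A sample gradient at $\w$ is a
function of $\w$ and a fresh sample. It has mean $\nabla F(\w)$ and variance
at most $\sg^2$. Samples are independent, and identically distributed within
each device.

\textbf{Assumption 3 (Fading Severity):} Given the channels of all earlier
rounds, $\sqrt{\SNR}\,|h_{k,t}|$ has mean at least $g_{k,t}$ and second moment
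at most $\beta g_{k,t}^2$.

Assumption 3 allows any dependence across devices. Rayleigh fading that is
independent over time, with arbitrary time-varying powers, has $\beta=4/\pi$.
A deterministic channel whose amplitude changes by at most a factor of two per
round has $\beta=16$, with $g_{k,t}=\sqrt{\SNR}\,|h_{k,t-1}|/2$.

\begin{theorem}\label{thm:conv}
Under Assumptions 1--3 and for any feasible weights, the global models
$\w_0,\dots,\w_{N-1}$ used in the frames of a completed epoch satisfy
\begin{equation}\label{epoch}
\frac1N\sum_{j=0}^{N-1}\E\|\nabla F(\w_j)\|^2\le\frac{62\beta L\Delta}{N}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remark}
A weak channel adds an error term to \eqref{old}, whereas here it only
lengthens a frame. The weights should therefore close frames as early as
possible.
\end{remark}

\section{Aggregation Weight Selection}
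We first define a measure of a trajectory that refers to no scheme. Let $I$ be
an interval with first round $t_0$, and let $Q_{k,t}$ be as in \eqref{Q}. A
\emph{cut} is a choice of rounds $t_1,\dots,t_K\in I$. The minimum cut value
is
\begin{equation}\label{cut}
\Phi_N(I)=\min_{t_1,\dots,t_K\in I}\biggl\{\sum_kQ_{k,t_k}+\sum_{t\in I}
\Bigl[\sum_{k:\,t_k<t}Q_{k,t}g_{k,t}^2
+\Bigl(\sum_{k:\,t_k<t}Q_{k,t}g_{k,t}\Bigr)^2\Bigr]\biggr\}.
\end{equation}
Device $k$ is charged for its computation up to round $t_k$, and for its
individual and coherent received energy afterwards.

The value $\Phi_N(I)$ does not decrease when $N$ is lowered or $I$ is
enlarged. Indeed, neither change lowers any $Q_{k,t}$, and moving each $t_k$
of a cut of the larger interval to the nearest round of $I$ gives a cut of $I$
of no greater value. Define
\begin{equation}\label{NT}
N_T=\max\bigl\{N\ge1:\ \{0,\dots,T-1\}\text{ contains $N$ disjoint intervals
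$I$ with }\Phi_N(I)\ge3/4\bigr\},
\end{equation}
with $N_T=0$ if there is no such $N$.

\subsection{Water-Filling Weights}
In round $t$ of a frame, choose
\begin{equation}\label{water}
\alpha_{k,t}=\min\Bigl\{Q_{k,t}-\sum_{t'=t_0}^{t-1}\alpha_{k,t'},\ \
Q_{k,t}g_{k,t}(g_{k,t}+b_t)\Bigr\},
\end{equation}
where $b_t\ge0$ solves $b_t^2=\sum_k\alpha_{k,t}$. A solution exists because
the right side is continuous, nonnegative and bounded in $b_t$. These weights
are feasible.

The next lemma follows the primal--dual pattern of online algorithms
\cite{bn}: the weights themselves exhibit a cut.

\begin{lemma}\label{lem:cut}
If a frame has so far occupied the interval $I$, the weights \eqref{water}
satisfy $W\ge\Phi_N(I)$.
\end{lemma}
\begin{IEEEproof}
Let $t_k$ be the last round of $I$ in which the first constraint of
\eqref{feas} is tight for device $k$. It exists because $Q_{k,t_0}=0$. For
$t>t_k$, the minimum in \eqref{water} equals its second argument. Put
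\[
U_t=\sum_{k:\,t_k<t}Q_{k,t}g_{k,t}^2,\qquad
S_t=\sum_{k:\,t_k<t}Q_{k,t}g_{k,t}.
\]
Then $b_t^2\ge U_t+b_tS_t$. If $b_t>0$, this gives $b_t\ge S_t$. If $b_t=0$,
then $U_t=0$ and so $S_t=0$. Hence
\[
W=\sum_kQ_{k,t_k}+\sum_t(U_t+b_tS_t)
\ge\sum_kQ_{k,t_k}+\sum_t(U_t+S_t^2)\ge\Phi_N(I).
\]
\end{IEEEproof}

The \emph{online scheme} uses \eqref{water}, closes each frame as soon as
$W\ge3/4$, and runs epochs with $N=1,2,4,\dots$. Its output $\hat\w_T$ after
$T$ rounds is uniform among the $N$ models used in the last completed epoch.
If no epoch is complete, it outputs $\w_0$.

\begin{theorem}\label{thm:upper}
Under Assumptions 1--3, for every gain trajectory and every $T$,
\begin{equation}\label{upper}
\E\|\nabla F(\hat\w_T)\|^2\le\frac{248\,\beta L\Delta}{N_T+1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $I_1,\dots,I_{N_T}$ be the intervals in \eqref{NT}, in time order. Number
the frames across epochs, so that frame $j$ has parameter $N\le j$. We show by
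induction that frame $j\le N_T$ closes by the end of $I_j$. By the induction
hypothesis it starts no later than $I_j$. If it lasts until the final round of
$I_j$, it contains $I_j$. Lemma \ref{lem:cut} and monotonicity then give
$W\ge\Phi_{N_T}(I_j)\ge3/4$, so it closes.

Thus at least $N_T$ frames close. If the last completed epoch has parameter
$N$, at most $4N-2$ frames have closed. So $N\ge(N_T+1)/4$, and Theorem
\ref{thm:conv} applies. If no epoch is complete, then $N_T=0$, and
$\|\nabla F(\w_0)\|^2\le2L\Delta$ by smoothness.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $n\ge1$ be an integer and
$\bar Q_k=\min\{1,n^2\tau B_kL\Delta/(\sg^2T)\}$. Suppose every interval $I'$
of $n$ rounds satisfies
\begin{equation}\label{suff}
\sum_k\bar Q_k\min\Bigl\{1,\sum_{t\in I'}g_{k,t}^2\Bigr\}\ge1
\quad\text{or}\quad
\sum_k\bar Q_k\min\Bigl\{1,\sqrt n\min_{t\in I'}g_{k,t}\Bigr\}\ge1.
\end{equation}
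Then $\E\|\nabla F(\hat\w_T)\|^2\le496\beta nL\Delta/T$. If $2n$ divides $T$,
one epoch with weights \eqref{water} and frames of exactly $2n$ rounds makes
the left side of \eqref{old} at most $124\beta nL\Delta/T$.
\end{corollary}
\begin{IEEEproof}
Put $N=\lfloor T/(2n)\rfloor$. If $N=0$, the claim follows from
\eqref{upper}. Otherwise take an interval $I$ of $2n$ rounds, with second half
$I'$, so that $Q_{k,t}\ge\bar Q_k$ on $I'$. In any cut, a device with
$t_k\in I'$ pays at least $\bar Q_k$. Every other device pays at least
$\bar Q_k\sum_{t\in I'}g_{k,t}^2$. So the first condition gives
$\Phi_N(I)\ge1$.

Under the second condition, put $x=\sum_{k:\,t_k\in I'}\bar Q_k$. The first
and last terms of \eqref{cut} total at least $x+(1-x)_+^2\ge3/4$. In both
cases $N_T\ge N$. The claims follow from Theorem \ref{thm:upper}, and from
Lemma \ref{lem:cut} with Theorem \ref{thm:conv}.
\end{IEEEproof}

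\begin{remark}
Suppose $\sum_tg_{k,t}^2\ge1$ for every device over any $n_0$ consecutive
rounds. Taking $n=\lceil\max\{n_0,\sqrt{\sg^2T/(\tau BL\Delta)}\}\rceil$ gives
\[
\E\|\nabla F(\hat\w_T)\|^2\le496\beta\Bigl(\frac{n_0L\Delta}T
+\sqrt{\frac{L\Delta\sg^2}{\tau BT}}\Bigr).
\]
The devices need never be available together. For i.i.d.\ unit-power Rayleigh
fading, $n_0=\lceil4/(\pi\,\SNR)\rceil$, which equals one at the $\SNR$ of 10
used in \cite{wafel}.
\end{remark}

\begin{remark}
For constant gains $g_k$ that are weak enough that no minimum in $\bar Q_k$ or
\eqref{suff} saturates, the second condition gives a bound of order
$\beta\bigl[L\Delta/T+(L\Delta/T)^{3/5}(\sg^2/(\tau\sum_kB_kg_k))^{2/5}\bigr]$.
A device then contributes through the product of its batch size and gain.
\end{remark}

\subsection{Optimality Among All Protocols}
We compare with the following class of \emph{protocols}. All nodes share
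unlimited randomness and know every $g_{k,t}$ and $h_{k,t}$ in advance. They
access $F$ only through sample gradients. Query points and transmitted
vectors are arbitrary measurable functions of what a device has seen. The
vectors in \eqref{mac} may have any length, provided that each encoder always
obeys $\|\mathbf x_{k,t}\|^2\le sP$. Each reported integer $J$ satisfies
$\E\log_2J\le\ell$ on every instance. After each round, $\mathbf y_t$ and the
integers are given to all nodes. Finally, a designated node, either the server
or a device, outputs $\hat\w$.

One such protocol lets the fastest device train alone. Stochastic gradient
descent with $n$ steps, variance $v$ and step size
$\min\{1/L,\sqrt{2\Delta/(Lvn)}\}$ has average expected squared gradient norm
at most $2L\Delta/n+2\sqrt{2L\Delta v/n}$ \cite{gl}. So this protocol achieves
$3\varepsilon_{\mathrm{solo}}$, where
\[
\varepsilon_{\mathrm{solo}}=\frac{L\Delta}{\tau T}
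+\sqrt{\frac{L\Delta\sg^2}{\tau B_{\max}T}}.
\]
Let $m_K$ be the least integer $m\ge1$ with $(m+1)!\ge K$. Then
$m_K=O(\log K/\log\log K)$ as $K\to\infty$.

\begin{theorem}\label{thm:lower}
There is an $s_0$, polynomial in $\tau,B,T,\beta,\ell$, such that the
following holds for $s\ge s_0$. For every gain trajectory, every channel
process satisfying Assumption 3, and every protocol, there is an instance
satisfying Assumptions 1 and 2 on which
\begin{equation}\label{lower}
\E\|\nabla F(\hat\w)\|^2\ge\frac{10^{-8}}{\beta m_K}
\min\Bigl\{\frac{L\Delta}{N_T+1},\ \varepsilon_{\mathrm{solo}}\Bigr\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
The online scheme is a protocol with $\ell=\log_2(1+3T+\sg^2T/(L\Delta))$, as
shown in Appendix A. For this or any larger $\ell$, the minimum in
\eqref{lower} is therefore the minimax rate of each trajectory, within a
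factor $O(\beta^2m_K)$. This factor does not depend on the horizon, gains,
batch sizes or $\SNR$.
\end{remark}

\begin{remark}
A footnote of \cite{wafel} leaves open how much exact gain knowledge at the
devices would help. In the present model it improves the worst-case rate by at
most $O(\beta^2m_K)$, even when it extends to all future rounds.
\end{remark}

\subsection{Complexity Analysis}
The sum of the weights \eqref{water} is piecewise linear in $b_t$, with at
most $K$ breakpoints. Sorting them and solving a quadratic equation takes
$O(K\log K)$ operations per round. The algorithms of \cite{wafel} take
$O(K^3)$ per iteration.

\section{Conclusions}
A min-cut formula in the gains and batch sizes governs non-convex over-the-air
learning on every gain trajectory. Water-filling weights attain the resulting
rate online. Coding, bandwidth and foreknowledge of the channel give little
further gain, except where a single device does better alone. We have not
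determined whether the factor $m_K$ is necessary, nor the best dependence on
$\beta$. Small models and statistically heterogeneous data also remain open.

\appendices
\section{Proof of Theorem \ref{thm:conv}}
Fix a frame and condition on everything before it. Put
$\gamma=\|\nabla F(\w)\|$, $V^2=\gamma^2+2\varepsilon$ and
$\mathbf e_{k,t}=\G_{k,t}-\nabla F(\w)$. Sums below omit pairs with
$\alpha_{k,t}=0$. Define
\[
a_{k,t}=\sqrt{\SNR}\,(\mathrm{Re}\,h_{k,t}+\mathrm{Im}\,h_{k,t})/g_{k,t}.
\]
In the first quadrant,
$|h|\le\mathrm{Re}\,h+\mathrm{Im}\,h\le\sqrt2|h|$. Hence $\E a_{k,t}\ge1$ and
$\E a_{k,t}^2\le2\beta$. These variables are independent of the samples and
noise of the frame. By \eqref{tx} and \eqref{update},
\begin{equation}\label{split}
W\mathbf D=\sum_{k,t}a_{k,t}\alpha_{k,t}\nabla F(\w)
+\sum_{k,t}a_{k,t}\alpha_{k,t}\mathbf e_{k,t}
-\sum_{k,t}a_{k,t}\mathbf d_{k,t}+\sum_t\nu_t\boldsymbol\zeta_t.
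\end{equation}
Here the $\boldsymbol\zeta_t\sim\mathcal N(\mathbf0,\mathbf I/s)$ are
independent. The clipping error $\mathbf d_{k,t}$ depends only on the samples,
and $\|\mathbf d_{k,t}\|=(\alpha_{k,t}\|\G_{k,t}\|-g_{k,t}\nu_t)_+$.

\textit{Sampling error.} The averages are nested, so for $t'\le t$,
\[
\E\,\mathbf e_{k,t'}^\top\mathbf e_{k,t}=\E\|\mathbf e_{k,t}\|^2
\le\varepsilon/Q_{k,t}.
\]
Errors of different devices are uncorrelated, and
$\E a_{k,t}a_{k,t'}\le2\beta$. By the first constraint in \eqref{feas}, the
second sum in \eqref{split} has second moment at most
\begin{equation}\label{samp}
4\beta\varepsilon\sum_{k,t}\frac{\alpha_{k,t}}{Q_{k,t}}
\sum_{t'\le t}\alpha_{k,t'}\le4\beta\varepsilon W.
\end{equation}
It has mean zero given the channels, so it is orthogonal to the first sum.

\textit{Receiver noise.} We have
$\|\G_{k,t}\|^2\le\varepsilon J_{k,t}\le\|\G_{k,t}\|^2+\varepsilon$. Therefore
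\begin{equation}\label{lam}
\E\Lambda_t^2\le\sum_k\alpha_{k,t}Q_{k,t}
\Bigl(\gamma^2+\frac{\varepsilon}{Q_{k,t}}+\varepsilon\Bigr)\le b_t^2V^2.
\end{equation}
The last sum in \eqref{split} thus has second moment at most $8\beta WV^2$. It
has mean zero and is orthogonal to the other three.

\textit{Clipping error.} If $g_{k,t}\ge b_t$, then
$\alpha_{k,t}\le2Q_{k,t}g_{k,t}^2$. This gives
$\alpha_{k,t}^2\|\G_{k,t}\|^2\le2g_{k,t}^2\Lambda_t^2\le g_{k,t}^2\nu_t^2$, so
$\mathbf d_{k,t}=\mathbf0$. Otherwise $\alpha_{k,t}\le2Q_{k,t}g_{k,t}b_t$, and
the inequality $(x-c)_+\le x^2/(4c)$ gives
\[
\|\mathbf d_{k,t}\|\le\frac{b_t\alpha_{k,t}Q_{k,t}\|\G_{k,t}\|^2}{2\nu_t}.
\]
Hence $\sum_k\|\mathbf d_{k,t}\|\le b_t\Lambda_t/(4\sqrt{2\beta})$. Apply
Minkowski's inequality first over the channels and then over the samples. With
\eqref{lam}, this yields
\begin{equation}\label{cliperr}
\Bigl(\E\Bigl\|\sum_{k,t}a_{k,t}\mathbf d_{k,t}\Bigr\|^2\Bigr)^{1/2}
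\le\frac14\sum_tb_t(\E\Lambda_t^2)^{1/2}\le\frac{WV}4.
\end{equation}

\textit{Descent.} The first sum in \eqref{split} has second moment at most
$2\beta W^2\gamma^2$. Using \eqref{samp}--\eqref{cliperr}, $W\ge3/4$ and
$\gamma V\le\gamma^2+\varepsilon$, we get
\[
\nabla F(\w)^\top\E\mathbf D\ge\gamma^2-\frac{\gamma V}4
\ge\frac{3\gamma^2-\varepsilon}4,\qquad
\E\|\mathbf D\|^2\le\Bigl[\Bigl(\sqrt{\tfrac{8\beta}3}+\tfrac14\Bigr)^2
+\tfrac{32\beta}3\Bigr]V^2\le15\beta V^2.
\]
By smoothness and the choice of $\eta$,
\begin{equation}\label{descent}
\E F(\w-\eta\mathbf D)\le F(\w)-\eta\frac{3\gamma^2-\varepsilon}4
+\frac{\eta V^2}4=F(\w)-\frac{\eta\gamma^2}2+\frac{3\eta\varepsilon}4.
\end{equation}
Summing over the epoch bounds the left side of \eqref{epoch} by
$2\Delta/(\eta N)+3\varepsilon/2\le62\beta L\Delta/N$. This proves the
theorem.

Inequality \eqref{descent} also gives
$\E\|\nabla F(\w)\|^2\le2L\,\E[F(\w)-\inf F]\le3L\Delta$ in every frame. The
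online scheme has $\varepsilon\ge L\Delta/T$, so
$\E J_{k,t}\le1+3T+\sg^2T/(L\Delta)$. Jensen's inequality gives the value of
$\ell$ quoted after Theorem \ref{thm:lower}.

\section{Proof of Theorem \ref{thm:lower}}
We build a loss with $M$ hidden directions and divide time into phases. We
show that a protocol uncovers at most one direction per phase, and then bound
the number of phases by the cuts \eqref{cut}. We use the spherical cap bound
\cite{ball}: if $\bu$ is uniform on the unit sphere of $\mathbb R^d$,
$\|\mathbf e\|\le1$ and $0<c<1$, then
\begin{equation}\label{cap}
\Pr(\bu^\top\mathbf e\ge c)\le e^{-dc^2/2}.
\end{equation}

\subsection{The Loss Function}
Let $\bu_1,\dots,\bu_M\in\mathbb R^s$ be orthonormal. Put
\[
\kappa=\frac1{320M},\qquad\langle\w\rangle=\sqrt{1+\|\w\|^2},\qquad
\psi_i(\w)=\bu_i^\top\w-\kappa\langle\w\rangle.
\]
Define $\theta$ by $\theta(0)=0$ and $\theta'(x)=\min\{1,2x_+\}$, and let
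$\chi(\mathbf r)=(1-4\|\mathbf r\|^2)_+^2$. For $S\subseteq[M]$, let
$\bv_S=\sum_{i\in S}\bu_i$, and let $\mathcal B_S$ be the open ball of radius
$1/2$ about $\bv_S$. These balls are disjoint. For $S\ne[M]$, let $j(S)$ be
the least index outside $S$. Define
\begin{equation}\label{f}
\omega_S(\w)=\bu_{j(S)}^\top(\w-\bv_S)\,\chi(\w-\bv_S),\qquad
f(\w)=\frac12\|\w\|^2-\sum_{i=1}^M\theta(\psi_i(\w))
-\frac18\sum_{S\ne[M]}\omega_S(\w).
\end{equation}

\begin{lemma}\label{lem:f}
The gradient of $f$ is $7$-Lipschitz, $f(\mathbf0)-\inf f\le M/3$, and
$\|\nabla f(\w)\|\ge1/40$ for all $\w\notin\mathcal B_{[M]}$.
\end{lemma}
\begin{IEEEproof}
\textit{Smoothness.} For $\|\mathbf r\|<1/2$,
\[
\nabla\chi=-16(1-4\|\mathbf r\|^2)\mathbf r,\qquad
\nabla^2\chi=-16(1-4\|\mathbf r\|^2)\mathbf I+128\,\mathbf r\mathbf r^\top,
\]
with norms at most $4$ and $32$. So $\|\nabla\omega_S\|\le3$ and
$\|\nabla^2\omega_S\|\le24$ in $\mathcal B_S$. Also $\omega_S$ is continuously
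differentiable, and it vanishes with its gradient outside $\mathcal B_S$. The
last term of $f$ therefore has a $3$-Lipschitz gradient.

The map $(\psi_i)_{i\le M}$ has Jacobian norm at most $1+\kappa\sqrt M$, and
$\w/\langle\w\rangle$ is $1$-Lipschitz. So the gradient of the middle term has
Lipschitz constant at most $2(1+\kappa\sqrt M)^2+\kappa M\le3$. The total is
at most $7$.

\textit{Gap.} We have $f(\mathbf0)=0$,
$\theta(\psi_i(\w))\le\theta(\bu_i^\top\w)$, $x^2/2-\theta(x)\ge-1/4$ and
$|\omega_S|\le1/2$. Thus $f\ge-M/4-1/16\ge-M/3$.

\textit{Gradient.} Let $f_0$ be \eqref{f} with $\kappa=0$. Put
$x_i=\bu_i^\top\w$, $S=\{i:x_i>1/2\}$ and $r=\|\w-\bv_S\|$. Then $\bv_S$ is
a nearest vertex to $\w$. The first two terms of $f_0$ have gradient
$\mathbf p=\w-\sum_i\theta'(x_i)\bu_i$. Its $\bu_i$-component is $-|x_i|$ for
$i\notin S$ and $x_i-1$ for $i\in S$. Hence $\|\mathbf p\|=r$.

If $r\ge1/2$, then $\nabla f_0=\mathbf p$. If $r<1/2$ and $S\ne[M]$, write
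$\bu=\bu_{j(S)}$ and $\chi=\chi(\w-\bv_S)$. Since $\bu^\top\mathbf p\le0$,
\[
\|\nabla f_0\|\ge\Bigl\|\mathbf p-\frac\chi8\bu\Bigr\|-\frac{4r}8
\ge\sqrt{r^2+\frac{\chi^2}{64}}-\frac r2
\ge\frac12\max\Bigl\{r,\frac\chi8\Bigr\}\ge\frac1{20}.
\]
The last step holds because $r<1/10$ implies $\chi/8>1/10$. For
$\|\w\|\le3\sqrt M$,
\[
\|\nabla f-\nabla f_0\|\le2\kappa\langle\w\rangle\sqrt M+\kappa M
\le8\kappa M=1/40.
\]
For $\|\w\|>3\sqrt M$, no ball contains $\w$, and
$\|\nabla f\|\ge\|\w\|-\sqrt M-\kappa M\ge1$.
\end{IEEEproof}

Write $f=\frac12\|\w\|^2-\sum_{i=1}^M\varphi_i$, where
\[
\varphi_i=\theta(\psi_i)+\frac18\sum_{S\ne[M]:\ \max(S\cup\{j(S)\})=i}\omega_S.
\]
The function $\varphi_i$ depends only on $\bu_1,\dots,\bu_i$, and
$\|\nabla\varphi_i\|\le1+\kappa+3/8\le2$. The \emph{level} of $\w$ is the
largest $i$ with $\nabla\varphi_i(\w)\ne\mathbf0$, or $1$ if there is none.
For $j\in[M]$, call $\w$ \emph{$j$-safe} if $\w\notin\mathcal B_{[j]}$ and
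$\psi_i(\w)\le0$ for all $i>j$.

A $j$-safe point has level at most $j$ and lies outside $\mathcal B_{[M]}$. To
see this, note that $\w\in\mathcal B_S$ and $i\in S$ imply
$\psi_i(\w)>1/2-2\kappa\sqrt M>0$. So a $j$-safe point can lie in
$\mathcal B_S$ only if $S\subsetneq[j]$, and then
$\max(S\cup\{j(S)\})\le j$.

\subsection{Sample Gradients and Phases}
Fix $p\in(0,1]$ and an integer $m\ge0$, with $p=1$ if $m=0$. A sample is an
independent pair $Z\sim\mathrm{Bernoulli}(p)$ and
$\boldsymbol\zeta\sim\mathcal N(\mathbf0,\mathbf I/s)$. It is a \emph{hit} if
$Z=1$. At a point $\w$ of level $l$, the sample gradient is
\begin{equation}\label{oracle}
\w-\sum_{i<l}\nabla\varphi_i(\w)
-\frac Zp\bigl(\nabla\varphi_l(\w)+\sqrt{32m}\,\boldsymbol\zeta\bigr).
\end{equation}
It has mean $\nabla f(\w)$ and variance at most $(4(1-p)+32m)/p\le36m/p$.

Take $F(\w)=(LR^2/7)f(\w/R)$ with $R^2=21\Delta/(LM)$, and rescale
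\eqref{oracle} accordingly. Squared gradients are multiplied by
$3L\Delta/(7M)$. By Lemma \ref{lem:f}, Assumptions 1 and 2 hold provided
\begin{equation}\label{varcond}
16mL\Delta\le Mp\,\sg^2.
\end{equation}
Moreover $\|\nabla F\|^2\ge L\Delta/(4000M)$ at every rescaled safe point.
From now on we use the coordinates of $f$.

Split each round into $\tau$ computing slots followed by one uplink slot. Add
a final slot, in which the output is regarded as a query by a device. This
covers output by the server, since every device has the server's information.

For a run $\mathcal R$ of consecutive slots, let $\mathcal K_t$ be the set of
devices with a hit in $\mathcal R$ before the uplink of round $t$. Call
$\mathcal R$ \emph{quiet} if every device has at most $m$ hits in it and
\begin{equation}\label{quiet}
\SNR\sum_{t:\ \text{uplink $t$ lies in }\mathcal R}
\Bigl(\sum_{k\in\mathcal K_t}|h_{k,t}|\Bigr)^2\le\frac1{16}.
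\end{equation}
Partition the slots, from the left, into \emph{phases}. A phase ends with the
first slot that makes it not quiet, or with the final slot. The phases depend
only on the hits and channels, and not on the protocol.

\begin{lemma}\label{lem:phase}
Suppose \eqref{varcond} holds and, with probability at least $1/2$, there are
at most $M$ phases. If $s$ exceeds a polynomial in $M,\tau,B,T,\ell$, then for
every protocol some choice of $\bu_1,\dots,\bu_M$ gives
$\E\|\nabla F(\hat\w)\|^2\ge L\Delta/(16000M)$.
\end{lemma}
\begin{IEEEproof}
Draw the orthonormal family uniformly at random. By Markov's inequality, with
probability at least $7/8$ all reported integers are at most
$J_{\max}=2^{8KT\ell}$. Now fix the hits, channels and shared randomness, such
that there are at most $M$ phases. Call a query in phase $j$ \emph{bad} if it
is not $j$-safe. There are at most $n_{\mathrm q}=\tau BT+1$ queries.

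\textit{Step 1: fixing the discrete information.} A \emph{script} assigns a
value in $[j]$ to each query of phase $j$, and a positive integer at most
$J_{\max}$ to each report. There are at most $M^{n_{\mathrm q}}J_{\max}^{KT}$
scripts. In a scripted run, \eqref{oracle} uses the assigned value in place of
the level, and the assigned integers replace the reports. In such a run,
everything up to the end of phase $j$ depends on the directions only through
$\bu_1,\dots,\bu_j$.

Suppose the true run has a bad query and all its reports are at most
$J_{\max}$. Form the script from its reports and levels, truncating each level
at its phase index. Truncation has no effect on safe queries. With the same
directions and noise, this scripted run therefore agrees with the true run up
to and including the choice of the first bad query. It suffices to bound the
probability of a bad query for each fixed script, and to sum over scripts.

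\textit{Step 2: later directions.} Fix a script and a query $\w$ of device $k$
in phase $j$. Given $\bu_1,\dots,\bu_j$ and $\w$, each $\bu_i$ with $i>j$ is
uniform on the unit sphere of a subspace of dimension $s-j$. By \eqref{cap},
\begin{equation}\label{later}
\Pr(\psi_i(\w)>0\text{ for some }i>j)\le Me^{-(s-M)\kappa^2/2}.
\end{equation}

\textit{Step 3: the current direction.} Condition on
$\bu_1,\dots,\bu_{j-1}$, on all noise before phase $j$, and on the vectors
$\boldsymbol\zeta$ of all devices other than $k$. Then $\bu_j$ is uniform on
the unit sphere of a subspace of dimension $s-j+1$. The slots of phase $j$
before the query form a quiet run $\mathcal R$, possibly empty.

Let $\mathcal V$ list, in time order, the channel outputs in $\mathcal R$ and
the answers to the hits of device $k$ in $\mathcal R$. An answer without a hit
involves only $\varphi_i$ with $i<j$. Hence $\w$ is a function of $\mathcal V$
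that does not involve $\bu_j$. For the same reason, the signal of a device
outside $\mathcal K_t$ is a function of earlier channel outputs that does not
involve $\bu_j$.

Given $\bu_j=\bu$, each entry of $\mathcal V$ is a function of $\bu$ and the
earlier entries, plus fresh Gaussian noise. Call this law $\mathbb P_{\bu}$.
Define a reference law $\mathbb Q$ with the same noise covariances by deleting
two kinds of terms from the conditional means: $\nabla\varphi_l$ in each hit,
and $\sum_{k'\in\mathcal K_t}h_{k',t}\mathbf x_{k',t}$ in each channel output.
The law $\mathbb Q$ does not depend on $\bu$.

For real Gaussians with covariance $v\mathbf I$ and means differing by
$\mathbf d$, the likelihood ratio has second moment $e^{\|\mathbf d\|^2/v}$.
For a hit, this exponent is at most $4s/(32m)$. For a channel output, it is at
most $2s\,\SNR(\sum_{k'\in\mathcal K_t}|h_{k',t}|)^2$. These bounds hold for
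every history. Since $\mathcal R$ is quiet, they sum to at most $s/8+s/8$.
(If $m=0$, there are no hits in $\mathcal R$.) Successive conditioning gives
\[
\E_{\mathbb Q}\bigl[(d\mathbb P_{\bu}/d\mathbb Q)^2\bigr]\le e^{s/4}.
\]

If $\w\in\mathcal B_{[j]}$, then $\w-\bv_{[j-1]}$ is within $1/2$ of $\bu_j$.
Its direction then has inner product at least $\sqrt3/2$ with $\bu_j$. When
$\mathcal V\sim\mathbb Q$ is independent of $\bu_j$, this has probability at
most $e^{-3(s-M)/8}$ by \eqref{cap}. By the Cauchy--Schwarz inequality, in the
scripted run
\begin{equation}\label{current}
\Pr(\w\in\mathcal B_{[j]})\le e^{s/8}e^{-3(s-M)/16}=e^{-(s-3M)/16}.
\end{equation}

\textit{Step 4: union bound.} Summing \eqref{later} and \eqref{current} over
queries and scripts gives at most
\[
n_{\mathrm q}M^{n_{\mathrm q}}2^{8K^2T^2\ell}
\bigl(Me^{-(s-M)\kappa^2/2}+e^{-(s-3M)/16}\bigr).
\]
Since $K\le B$, this is at most $1/8$ once $s$ exceeds a polynomial as stated.
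The true output is thus safe with probability at least $1/2-1/8-1/8=1/4$. The
claimed bound holds on average over the directions, and hence for one choice.
\end{IEEEproof}

\subsection{Counting the Phases}
Put
\[
N_1=N_T+1,\qquad X=\sqrt{\tau B_{\max}TL\Delta/\sg^2},\qquad
N_0=\max\{N_1,X\}.
\]
Since $\varepsilon_{\mathrm{solo}}=L\Delta/(\tau T)+L\Delta/X$, the minimum in
\eqref{lower} is at most
\begin{equation}\label{target}
2L\Delta/\min\{\tau T,N_0\}.
\end{equation}
If $N_0\ge\tau T$, take $m=0$, $p=1$ and $M=(\tau+1)T+1\le3\tau T$. There are
only $M$ slots, so Lemma \ref{lem:phase} gives \eqref{lower}.

Now let $N_0<\tau T$, and choose
\[
\delta=\frac1{48\beta},\qquad m=m_K,\qquad
p=\frac{\delta L\Delta}{N_0\sg^2},\qquad M=\lceil768\beta m_KN_0\rceil.
\]
Then \eqref{varcond} holds. Since $X\le N_0$, we also have
$B_{\max}p\le\delta N_0/(\tau T)<1$.

Partition the rounds, from the left, into \emph{blocks}. A block $I$ ends as
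soon as $\Phi_{N_1}(I)\ge3/4$, or in round $T-1$. By \eqref{NT}, fewer than
$N_1$ blocks reach $3/4$, so there are at most $N_1$ blocks. Mark the
following slots:
\begin{itemize}
\item the uplinks of the first and last rounds of each block;
\item every $(\lfloor\tau T/N_0\rfloor+1)$-th computing slot;
\item the final slot.
\end{itemize}
There are at most $4N_0$ marked slots. We claim that any run $\mathcal R$ of
unmarked slots is quiet with probability at least $1/2$, given the hits and
channels before it.

The run has at most $\tau T/N_0$ computing slots, so each device expects at
most $\delta$ hits in it. The probability that some device has more than $m$
hits is therefore at most $K\delta^{m+1}/(m+1)!\le1/4$.

If $\mathcal R$ has no uplink slot, \eqref{quiet} holds. Otherwise
$\mathcal R$ lies strictly between the first and last uplinks of one block.
Let $I$ be that block without its last round, and let $t_0$ be its first
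round. Then $\Phi_{N_1}(I)<3/4$. Fix a minimizing cut $(t_k)$, with $Q_{k,t}$
evaluated at $N=N_1$.

For $t\in I$, let $Y_{k,t}$ indicate that device $k$ has a hit in $\mathcal R$
in some round up to $t$. These indicators are independent across devices and
independent of the channels. Moreover,
\[
\E Y_{k,t}\le\min\{\delta,(t-t_0)\tau B_kp\}\le\delta Q_{k,t}.
\]
With probability at least $1-\delta\sum_kQ_{k,t_k}$, all $Y_{k,t_k}$ vanish.
On that event the left side of \eqref{quiet} is at most
\[
\Gamma=\SNR\sum_{t:\ \text{uplink $t$ lies in }\mathcal R}
\Bigl(\sum_{k:\,t_k<t}Y_{k,t}|h_{k,t}|\Bigr)^2.
\]
By Assumption 3, Minkowski's inequality and independence,
\[
\E\Gamma\le\beta\sum_{t\in I}\E\Bigl(\sum_{k:\,t_k<t}Y_{k,t}g_{k,t}\Bigr)^2
\le\beta\delta\sum_{t\in I}\Bigl[\sum_{k:\,t_k<t}Q_{k,t}g_{k,t}^2
+\Bigl(\sum_{k:\,t_k<t}Q_{k,t}g_{k,t}\Bigr)^2\Bigr].
\]
By Markov's inequality, \eqref{quiet} fails with probability at most
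\[
\delta\sum_kQ_{k,t_k}+16\,\E\Gamma\le16\beta\delta\,\Phi_{N_1}(I)<\frac14.
\]
This proves the claim.

Whether a phase starts at a given slot is determined by the earlier hits and
channels. If the unmarked run from that slot to the next mark is quiet, the
phase contains that mark. So each phase contains a mark with conditional
probability at least $1/2$. The expected number of phases is therefore at most
$8N_0$, and with probability at least $1/2$ there are at most $16N_0\le M$
phases. Lemma \ref{lem:phase} gives
\[
\E\|\nabla F(\hat\w)\|^2\ge\frac{L\Delta}{16000\cdot769\,\beta m_KN_0}.
\]
With \eqref{target}, this implies \eqref{lower}. In both cases
$M\le769\beta m_K\tau T$, so $s_0$ is polynomial as claimed.
\hfill$\blacksquare$

\end{document}
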